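\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\vc}[1]{\mathbf{#1}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\idx}[1]{[\![#1]\!]}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Pmax}{P_{\mathrm{max}}}
\newcommand{\Pave}{P_{\mathrm{ave}}}
\newcommand{\Pg}{P_{\mathrm{guess}}}

\begin{document}

\title{Deterministic Identification with a Noisy Reference\\ over the Poisson Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In deterministic identification (DI), a receiver decides whether a target message was sent, and it is assumed to know the codeword of the target exactly. A receiver for molecular mixtures, such as a nose, may know its target only from having been exposed to it. We study this situation for the discrete-time Poisson channel with positive dark current and fixed peak and average power constraints. The target is presented as a reference word of length $n$, through the same channel, for $n^{\kappa}$ times the duration of a transmission, where $\kappa>-1$. We determine the capacity in the scale $2^{(n\log n)R}$ under maximal error probabilities, with a strong converse. If the reference word is the codeword itself, the capacity is $\min\{\frac{1+\kappa}{4},\frac12\}$. A single exposure thus gives exactly $\frac14$, half of the ordinary DI capacity. If the reference word may be designed freely, the capacity is $\min\{\frac{1+\kappa}{2},\frac12\}$, so a single exposure loses nothing. These are the two ends of one formula, which also covers reference words within $n^{-\gamma}$ per letter of the codeword. The converse rests on a decoupling inequality. The codes arrange their layers as in a countercurrent heat exchanger.
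\end{abstract}

\section{Introduction}
Many tasks in molecular communication (MC) ask only for a yes or a no: is this particular mixture of molecules present? Salariseddigh, Pereg, Boche, Deppe, Jamali and Schober \cite{Source} modeled such tasks as deterministic identification (DI) over the discrete-time Poisson channel (DTPC). They showed that $n$ molecule types support $2^{\Theta(n\log n)}$ identifiable mixtures, and they related this to the discriminatory power of natural olfaction.

The test for a mixture in that model is built from its exact composition, which takes order $n\log n$ bits to specify. The model leaves open how the receiver obtains these bits. An animal usually learns an odor by smelling it. A nano-device whose only inputs are its receptors has to be given a new target in the same way. One exposure conveys only $\mathcal{O}(n)$ bits, so such a receiver does not find out which message its target is. It has to compare two noisy observations, neither of which it can decode.

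This paper asks how many mixtures can be identified by such a receiver, how the answer grows with the length of the exposure, and whether the target itself is the best mixture to expose the receiver to.

\subsection{Related Work on Identification and Noisy References}
Identification was introduced by Ahlswede and Dueck \cite{AD}, and DI under power constraints was developed in \cite{Power}. For the DTPC, the capacity in the scale $2^{(n\log n)R}$ was placed between $\frac14$ and $\frac32$ in \cite{Source}. Colomer, Deppe, Boche and Winter lowered the upper bound to $\frac12$ \cite{Dim}. For the Gaussian channel, the layered ``galaxy'' codes of \cite{Galaxy} reached $\frac38$, and the capacity was shown to be $\frac12$ in \cite{Gauss}; see \cite{Lattice} for lattice constructions. The layered codes were carried over in \cite{Bern}, which proves that the DI capacity of the DTPC is $\frac12$. Cross-reactive receptors are treated in \cite{Affine}. In all of these works, the receiver knows its target exactly.

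Comparing two noisy observations is a classical problem in other settings. In classification from training sequences \cite{Gutman} and in closeness testing \cite{CDVV}, the distributions are not chosen by a code designer. In biometric identification with noisy enrollment \cite{Willems}, they are drawn from a source, and the number of individuals is exponential in $n$. Our problem can also be read as equality testing with simultaneous messages \cite{NS,BK}, with deterministic players whose messages pass through noisy channels. We are not aware of an earlier study of it in the scale $2^{(n\log n)R}$.

\subsection{Contributions}
We consider the DTPC with positive dark current and fixed power constraints. Each message has a codeword and a reference word. Their letters differ on average by at most $n^{-\gamma}$ times the peak power, where $0\le\gamma\le\infty$. The receiver sees the reference word of its target with exposure $n^\kappa$, where $\kappa>-1$. For all fixed positive bounds on the two maximal error probabilities with sum below one, we prove that the capacity is
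\[
\min\Big\{\frac12,\ \max\Big\{\frac{1+\kappa}{4},\ \frac{1+\kappa}{2}-\gamma\Big\}\Big\}.
\]
For a single exposure ($\kappa=0$), this has two consequences.

First, if the receiver is shown the codeword itself, the capacity is exactly $\frac14$. The rate of \cite{Source}, which is suboptimal for ordinary DI, is therefore optimal for this receiver. Achieving $\frac14$ takes little more than the packing of \cite{Source} and a standard two-sample statistic, so the substance is in the converse. The converses of \cite{Source,Dim} compare two codewords at a time and cannot go below $\frac12$, since two words at a large constant distance are distinguishable. We instead reveal about $\sqrt n$ further exposures and show that the two observations of the receiver then become nearly independent. Conditioning on extra samples to remove correlation is a known technique \cite{Montanari,RT,Eldan}. We combine it with a prediction bound for Poisson counts.

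Second, if the reference word may differ from the codeword, the capacity returns to $\frac12$. This strengthens the Poisson capacity theorem of \cite{Bern}: every rate below $\frac12$ is achieved by a receiver that stores only one noisy observation and a bounded number of thresholds. The use of layers on decreasing scales is taken from \cite{Galaxy,Gauss,Bern}, and fixing quadratic quantities by the pigeonhole principle goes back to Behrend \cite{Behrend}. The new element is that the two words carry the same layers in different arrangements. The recursion behind the arrangement is the known one for two bodies that exchange their temperatures portion by portion \cite{Heat}.

\subsection{Organization}
Section~\ref{Sec.Model} describes the model. Section~\ref{Sec.Capacity} states and proves the capacity theorem. Section~\ref{Sec.Examples} gives an example of the code and an application to odd-one-out tests. Section~\ref{Sec.Summary} lists open questions. Three lemmas are proved in the appendices.

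\subsection{Notations}
We write $\idx{L}=\{1,\dots,L\}$ and $\mathbb N_0=\{0,1,\dots\}$. Vectors are bold, and $\vc 1$ is the all-one vector. The Euclidean norm and inner product are $\norm{\cdot}$ and $\langle\cdot,\cdot\rangle$, and $\norm{\cdot}_1$ is the $\ell_1$-norm. The function $\log$ has base $2$, whereas mutual information $I$ and relative entropy $D(\cdot\|\cdot)$ are in nats. Constants in $\mathcal O(\cdot)$ may depend on every parameter except $n$. We put $n^{-\infty}=0$.

\section{System Model, MC Scenarios, and Preliminaries}
\label{Sec.Model}

\subsection{System Model}
Fix a gain $\rho>0$ and a dark current $\lambda>0$. For an \emph{exposure} $T>0$ and release rates $\vc x=(x_1,\dots,x_n)$, the vector of counts has the law
\begin{equation}
W_T^n(\vc y|\vc x)=\prod_{t=1}^n e^{-T(\rho x_t+\lambda)}\,\frac{\big(T(\rho x_t+\lambda)\big)^{y_t}}{y_t!},\qquad \vc y\in\mathbb N_0^n .
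\end{equation}
The case $T=1$ is the DTPC of \cite{Source}. For integer $T$, this is the law of the sum of $T$ independent outputs, which is a sufficient statistic for them. All input words obey
\begin{equation}
\label{Eq.Power}
0\le x_t\le\Pmax\quad(t\in\idx n),\qquad \frac1n\sum_{t=1}^n x_t\le\Pave ,
\end{equation}
with fixed $\Pmax,\Pave>0$.

The receiver is first exposed to the reference word $\vc w_j$ of its target $j$ and records $\vc Z\sim W_\tau^n(\cdot|\vc w_j)$, where $\tau=n^\kappa$. Later, a transmitter that does not know $j$ sends a codeword $\vc u_i$, and the receiver observes $\vc Y\sim W_1^n(\cdot|\vc u_i)$, independently of $\vc Z$. From $(\vc Y,\vc Z)$ it must decide whether $i=j$. It may know the whole code, but it is told neither index.

\subsection{Examples vs.\ Designed References}
\textbf{Learning by example:} The receiver meets the target mixture and must recognize it later. Then $\vc w_j=\vc u_j$. For $\kappa=0$ this is a same/different experiment with two samples.

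\textbf{Designed reference:} An operator programs a device by releasing a mixture prepared for that purpose. Then $\vc w_j$ can be any word satisfying \eqref{Eq.Power}.

We join the two scenarios by bounding the total amount by which the two mixtures may differ.

\subsection{DI Coding with a Noisy Reference}
\begin{definition}
\label{Def.Code}
Let $\kappa>-1$, $\gamma\in[0,\infty]$ and $\tau=n^\kappa$. An $(L,n,\lambda_1,\lambda_2)$ \emph{DI code with a noisy reference} consists of codewords $\vc u_i$ and reference words $\vc w_i$, $i\in\idx L$, and one test $\phi:\mathbb N_0^n\times\mathbb N_0^n\to[0,1]$, whose value is the probability of answering yes. All words satisfy \eqref{Eq.Power}, and
\begin{equation}
\label{Eq.Deviation}
\frac1n\norm{\vc u_i-\vc w_i}_1\le \Pmax\, n^{-\gamma}\qquad(i\in\idx L).
\end{equation}
For all $i$ and all $j\ne i$, the type I and type II error probabilities satisfy
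\begin{align}
P_{e,1}(i)&=1-\sum_{\vc y,\vc z}W_1^n(\vc y|\vc u_i)\,W_\tau^n(\vc z|\vc w_i)\,\phi(\vc y,\vc z)\le\lambda_1,\\
P_{e,2}(i,j)&=\sum_{\vc y,\vc z}W_1^n(\vc y|\vc u_i)\,W_\tau^n(\vc z|\vc w_j)\,\phi(\vc y,\vc z)\le\lambda_2 .
\end{align}
The largest $L$ for which such a code exists is denoted by $L^*_n=L^*_n(\kappa,\gamma,\lambda_1,\lambda_2)$.
\end{definition}
Learning by example is the case $\gamma=\infty$. For $\gamma=0$, condition \eqref{Eq.Deviation} always holds, and we have a designed reference.

\section{DI Capacity of the DTPC with a Noisy Reference}
\label{Sec.Capacity}

\subsection{Main Results}
\begin{theorem}
\label{Th.Main}
Fix $\rho,\lambda,\Pmax,\Pave>0$, $\kappa>-1$, $\gamma\in[0,\infty]$, and $\lambda_1,\lambda_2>0$ with $\lambda_1+\lambda_2<1$. Then
\begin{equation}
\label{Eq.Capacity}
\lim_{n\to\infty}\frac{\log L_n^*}{n\log n}=\C(\kappa,\gamma)\triangleq
\min\Big\{\frac12,\ \max\Big\{\frac{1+\kappa}{4},\ \frac{1+\kappa}{2}-\gamma\Big\}\Big\}.
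\end{equation}
If, in addition, $\kappa<1$ and $\gamma\ge\frac{1+\kappa}{4}$, then
\begin{equation}
\label{Eq.Sharp}
\log L_n^*=\frac{1+\kappa}{4}\,n\log n+\mathcal O(n).
\end{equation}
\end{theorem}
The lower bounds are proved in Section~\ref{Sec.Ach} and the upper bounds in Section~\ref{Sec.Conv}. We first comment on the result and on the idea of the code.

\textbf{Length of the exposure:} To approach a rate $R\in(0,\frac12)$ by example, the exposure exponent must be at least $4R-1$, and this suffices. With a designed reference, the corresponding exponent is $2R-1$. The full rate $\frac12$ thus takes $n^{1-o(1)}$ exposures by example and one exposure by design.

\textbf{Size of the deviation:} For $\kappa=0$ the capacity is $\max\{\frac14,\frac12-\gamma\}$. It exceeds $\frac14$ as soon as $\gamma<\frac14$, although for $\gamma>0$ the deviation per letter tends to zero.

\textbf{Relation to ordinary DI:} Given a code as in Definition~\ref{Def.Code}, let $\mathcal D_j$ be the set of all $\vc y$ with $\sum_{\vc z}W^n_\tau(\vc z|\vc w_j)\phi(\vc y,\vc z)\ge\frac12$. By Markov's inequality, the pairs $(\vc u_j,\mathcal D_j)$ form an ordinary DI code with errors at most $2\lambda_1$ and $2\lambda_2$. So $\C(0,0)=\frac12$ implies the achievability of $\frac12$ proved in \cite{Bern}.

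\textbf{Idea of the code:} Let $\kappa=0$. A word is a sum of layers. A layer of depth $\alpha$ and width $h$ has amplitude $n^{-\alpha}$ and resolution $n^{-\alpha-h}$, so it carries about $h\log n$ bits per letter. Suppose that it lies at depth $\alpha$ in the codeword and at depth $\beta$ in the reference word. Once the layers above it are known to agree, a disagreement in this layer lowers the inner product of the two words by about $n^{1-\alpha-\beta-2h}$. This is visible against noise of order $\sqrt n$ if $\alpha+\beta+2h\le\frac12$.

Now regard $\alpha$ and $\frac12-\beta$ as the temperatures of two bodies. Adding a layer moves heat $h$ from the warmer body to the colder one, and the rate is the total heat moved. Two bodies at temperatures $0$ and $\frac12$ that are simply put in contact meet at $\frac14$. If each is cut into many portions, and the portions pass each other in opposite directions, the temperatures are almost exchanged, and the heat moved approaches $\frac12$.

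\subsection{Achievability}
\label{Sec.Ach}
Until the last paragraph of this subsection, let $-1<\kappa<1$. Put
\begin{equation}
d=\frac{\max\{\kappa,0\}}{2},\qquad
\gamma_0=\max\Big\{d,\ \min\Big\{\gamma,\frac{1+\kappa}{4}\Big\}\Big\},\qquad
H=\frac{1+\kappa}{2}-2\gamma_0 .
\end{equation}
Since $d<\frac{1+\kappa}4$, we have $d\le\gamma_0\le\frac{1+\kappa}{4}$ and $H\ge0$. Considering $\kappa\ge0$ and $\kappa<0$ separately gives
\begin{equation}
\label{Eq.Split}
\gamma_0+H=\frac{1+\kappa}{2}-\gamma_0=\C(\kappa,\gamma).
\end{equation}

\subsubsection*{Arrangement of the layers}
Fix an integer $m\ge1$. Each word will consist of $m$ blocks. We define an ordered list of \emph{layers} $(p_\ell,q_\ell,h_\ell)$, $\ell\in\idx K$. Layer $\ell$ belongs to block $p_\ell$ of the codeword and to block $q_\ell$ of the reference word, and has width $h_\ell>0$. Its two \emph{depths} are
\begin{equation}
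\alpha_\ell=\sum_{k<\ell:\ p_k=p_\ell}h_k,\qquad \beta_\ell=\sum_{k<\ell:\ q_k=q_\ell}h_k .
\end{equation}
The list is formed in three consecutive stages.
\begin{enumerate}
\item If $\kappa>0$, choose an integer $r\ge1$ with $d+2d/r\le\frac12$. For each $p\in\idx m$, append $r$ layers $(p,p,d/r)$.
\item If $\gamma_0>d$, append one layer $(p,p,\gamma_0-d)$ for each $p\in\idx m$.
\item If $H>0$, go through the pairs $(p,q)\in\idx m^2$ in lexicographic order. For each, append a layer $\ell$ with $(p_\ell,q_\ell)=(p,q)$ and $h_\ell=\frac12\big(\frac{1+\kappa}{2}-\alpha_\ell-\beta_\ell\big)$.
\end{enumerate}
The list does not depend on $n$. The widths in each block add up to $d$ after Stage 1 and to $\gamma_0$ after Stage 2.

\begin{lemma}
\label{Lem.Exchange}
Let $H>0$. The widths in Stage 3 are positive, and their sum is $mH(1-\omega_m)$, where $\omega_m=\binom{2m}{m}4^{-m}$.
\end{lemma}
The proof is in Appendix~\ref{App.Exchange}. With \eqref{Eq.Split}, we obtain for all $H\ge0$
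\begin{equation}
\label{Eq.Rm}
R_m\triangleq\frac1m\sum_{\ell=1}^K h_\ell=\C(\kappa,\gamma)-H\omega_m .
\end{equation}
Let $\sigma_\ell=\alpha_\ell$ for the layers of Stage 1, and $\sigma_\ell=\kappa/2$ for all others. Then every layer satisfies
\begin{equation}
\label{Eq.Feasible}
\sigma_\ell\le\frac\kappa2,\qquad \alpha_\ell+\beta_\ell+2h_\ell\le\frac12+\sigma_\ell .
\end{equation}
In Stage 1, this holds because $\alpha_\ell=\beta_\ell\le d=\kappa/2$ and $d+2d/r\le\frac12$. In Stage 2, the left side of the second inequality is $2\gamma_0\le\frac{1+\kappa}2$. In Stage 3, there is equality.

\subsubsection*{Codebook construction}
Let $A=\min\{\Pave,\Pmax\}$ and $N=\lfloor n/m\rfloor$. Let $g\ge8$ be a constant, to be chosen later. Define
\begin{equation}
\label{Eq.B}
B_\ell=N n^{-\alpha_\ell-\beta_\ell-2h_\ell}\ \ge\ Nn^{-\frac12-\sigma_\ell}.
\end{equation}
Since $\sigma_\ell<\frac12$, we may take $n$ so large that $n\le 2mN$, $n^{-h_\ell}\le\frac12$ and $B_\ell\ge1$ for all $\ell$.

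For each $\ell$, let $\mathcal A_\ell$ be a maximal subset of $[0,1]^N$ whose points are at distance at least $g\sqrt N n^{-h_\ell}$ from each other. The balls of this radius around its points cover the cube. A ball of radius $s\sqrt N$ has volume at most $(2\pi e s^2)^{N/2}\le(5s)^N$. Hence
\begin{equation}
\label{Eq.Alphabet}
|\mathcal A_\ell|\ge\big(n^{h_\ell}/(5g)\big)^N .
\end{equation}
A \emph{label} is a tuple $a=(\vc a_1,\dots,\vc a_K)\in\mathcal A_1\times\dots\times\mathcal A_K$. It determines the blocks
\begin{equation}
\vc x^{(p)}(a)=\sum_{\ell:\ p_\ell=p}n^{-\alpha_\ell}\vc a_\ell,\qquad
\tilde{\vc x}^{(q)}(a)=\sum_{\ell:\ q_\ell=q}n^{-\beta_\ell}\vc a_\ell\qquad(p,q\in\idx m).
\end{equation}
Concatenate the blocks and pad with zeros to obtain $\vc x(a),\tilde{\vc x}(a)\in\mathbb R^n$. The codeword and the reference word of $a$ are
\[
\vc u(a)=\tfrac A2\,\vc x(a),\qquad \vc w(a)=\tfrac A2\,\tilde{\vc x}(a).
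\]
Within a block, each coefficient is at most half of the previous one. This gives the \emph{tail bound}: the layers of depth at least $s$ in a block of $\vc x(a)$ or $\tilde{\vc x}(a)$ add up to a vector with entries in $[0,2n^{-s}]$.

With $s=0$, we see that all letters lie in $[0,A]$, so \eqref{Eq.Power} holds. Stages 1 and 2 contribute equally to both words. If Stage 3 is absent, then $\vc u(a)=\vc w(a)$. If it is present, then $\gamma_0<\frac{1+\kappa}4$, which forces $\gamma\le\gamma_0$. In that case its contributions to both words have entries in $[0,An^{-\gamma_0}]$. So \eqref{Eq.Deviation} holds in either case.

\subsubsection*{Expurgation}
Fix $\ell$. We split the two blocks that contain layer $\ell$ as
\begin{equation}
\label{Eq.Decomposition}
\begin{aligned}
\vc x^{(p_\ell)}(a)&=\vc c_\ell(a)+\bxi_\ell(a),&\qquad
\bxi_\ell(a)&=\vc f_\ell(a)+n^{-\alpha_\ell}\big(\vc a_\ell+\vc e_\ell(a)\big),\\
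\tilde{\vc x}^{(q_\ell)}(a)&=\tilde{\vc c}_\ell(a)+\tilde\bxi_\ell(a),&
\tilde\bxi_\ell(a)&=\tilde{\vc f}_\ell(a)+n^{-\beta_\ell}\big(\vc a_\ell+\tilde{\vc e}_\ell(a)\big).
\end{aligned}
\end{equation}
Here $\vc c_\ell$ and $\tilde{\vc c}_\ell$ collect the Stage 1 layers of the block that precede $\ell$. The vectors $\vc f_\ell$ and $\tilde{\vc f}_\ell$ collect its other layers that precede $\ell$. The terms with $\vc e_\ell$ and $\tilde{\vc e}_\ell$ collect its layers after $\ell$. By the tail bound,
\begin{equation}
\label{Eq.Ranges}
\vc e_\ell,\tilde{\vc e}_\ell\in[0,2n^{-h_\ell}]^N,\qquad
\bxi_\ell,\tilde\bxi_\ell\in\big[0,2\min\{1,n^{-\sigma_\ell}\}\big]^N .
\end{equation}
For the second statement, note that all layers in $\bxi_\ell$ and $\tilde\bxi_\ell$ have depth at least $\max\{\sigma_\ell,0\}$. Define two functions of a label by
\begin{align*}
F_\ell(a)&=\langle\bxi_\ell(a),\tilde{\vc f}_\ell(a)\rangle+\tfrac12 n^{-\alpha_\ell-\beta_\ell}\norm{\vc a_\ell+\vc e_\ell(a)}^2,\\
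G_\ell(a)&=n^{-\beta_\ell}\langle\vc f_\ell(a),\vc a_\ell+\tilde{\vc e}_\ell(a)\rangle+\tfrac12 n^{-\alpha_\ell-\beta_\ell}\norm{\vc a_\ell+\tilde{\vc e}_\ell(a)}^2 .
\end{align*}
All vectors here have entries in $[0,2]$, so $F_\ell$ and $G_\ell$ take values in $[0,6N]$. Partition the labels according to the $2K$ integers $\lfloor F_\ell\rfloor,\lfloor G_\ell\rfloor$, $\ell\in\idx K$. The message set $\mathcal M$ is a largest class. Let $\mu_\ell$ be the value of $\lfloor F_\ell\rfloor+\lfloor G_\ell\rfloor$ on $\mathcal M$. By \eqref{Eq.Rm} and \eqref{Eq.Alphabet},
\begin{equation}
\label{Eq.Size}
\log|\mathcal M|\ge N\sum_{\ell=1}^K h_\ell\log n-KN\log(5g)-2K\log(6N+1)=R_m\,n\log n-\mathcal O(n).
\end{equation}

\begin{lemma}
\label{Lem.Gap}
Let $a,b\in\mathcal M$. If $a=b$, then $\langle\bxi_\ell(a),\tilde\bxi_\ell(b)\rangle\ge\mu_\ell-g^2B_\ell/16$ for every $\ell$. If $a\neq b$ and $\ell$ is the first layer with $\vc a_\ell\ne\vc b_\ell$, then $\langle\bxi_\ell(a),\tilde\bxi_\ell(b)\rangle\le\mu_\ell-3g^2B_\ell/16$.
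\end{lemma}
\begin{IEEEproof}
In both cases $a$ and $b$ agree before layer $\ell$, so $\vc f_\ell(a)=\vc f_\ell(b)$ and $\tilde{\vc f}_\ell(a)=\tilde{\vc f}_\ell(b)$. Expanding the inner product with \eqref{Eq.Decomposition} gives
\[
\langle\bxi_\ell(a),\tilde\bxi_\ell(b)\rangle
=F_\ell(a)+G_\ell(b)-\tfrac12n^{-\alpha_\ell-\beta_\ell}\norm{\vc a_\ell-\vc b_\ell+\vc e_\ell(a)-\tilde{\vc e}_\ell(b)}^2 .
\]
We have $\mu_\ell\le F_\ell(a)+G_\ell(b)\le\mu_\ell+2$, and $\norm{\vc e_\ell(a)-\tilde{\vc e}_\ell(b)}\le2\sqrt Nn^{-h_\ell}$ by \eqref{Eq.Ranges}. If $a=b$, the subtracted term is at most $2B_\ell\le g^2B_\ell/16$. If $\vc a_\ell\ne\vc b_\ell$, it is at least
\[
\tfrac12(g-2)^2B_\ell\ge\tfrac{9}{32}g^2B_\ell\ge\tfrac{3}{16}g^2B_\ell+2,
\]
because $g\ge8$ and $B_\ell\ge1$.
\end{IEEEproof}

\subsubsection*{Encoding}
For the target $b\in\mathcal M$, the receiver is exposed to $\vc w(b)$. For the message $a\in\mathcal M$, the transmitter sends $\vc u(a)$.

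\subsubsection*{Decoding}
The receiver forms
\[
\vc X=\frac{2}{\rho A}(\vc Y-\lambda\vc 1),\qquad
\tilde{\vc X}=\frac{2}{\rho A}\Big(\frac{\vc Z}{\tau}-\lambda\vc 1\Big).
\]
These vectors have means $\vc x(a)$ and $\tilde{\vc x}(b)$, and their $2n$ entries are independent. With $V=4(\rho A+\lambda)/(\rho A)^2$,
\begin{equation}
\label{Eq.Noise}
\operatorname{var}X_t\le V,\qquad \operatorname{var}\tilde X_t\le Vn^{-\kappa}.
\end{equation}
If $\kappa>0$, the receiver finds a label $\hat b$ that minimizes $\norm{\tilde{\vc X}-\tilde{\vc x}(\hat b)}$. Only the Stage 1 layers of $\hat b$ will be used. The decoding metrics are
\begin{equation}
D_\ell=\big\langle \vc X^{(p_\ell)}-\vc c_\ell(\hat b),\ \tilde{\vc X}^{(q_\ell)}-\tilde{\vc c}_\ell(\hat b)\big\rangle ,
\end{equation}
where superscripts select blocks. The answer is yes exactly when
\begin{equation}
\label{Eq.Rule}
D_\ell\ge\mu_\ell-g^2B_\ell/8\qquad\text{for all }\ell\in\idx K .
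\end{equation}
If $\kappa\le0$, then $\vc c_\ell=\tilde{\vc c}_\ell=\vc 0$ and $\hat b$ is not needed. The receiver then compares $K$ inner products with $K$ fixed thresholds and makes no other use of the codebook.

\subsubsection*{Error analysis}
Let $\mathcal E_0$ be the event that $\hat b$ and $b$ differ in a Stage 1 layer. It is empty for $\kappa\le0$. On $\mathcal E_0$, the first layer $\ell$ in which they differ belongs to Stage 1, so $\beta_\ell+h_\ell\le\kappa/2$. Applying \eqref{Eq.Decomposition} and \eqref{Eq.Ranges} to block $q_\ell$ gives
\[
\norm{\tilde{\vc x}(\hat b)-\tilde{\vc x}(b)}\ge(g-2)\sqrt N n^{-\beta_\ell-h_\ell}\ge(g-2)\sqrt Nn^{-\kappa/2}.
\]
By the choice of $\hat b$, the norm $\norm{\tilde{\vc X}-\tilde{\vc x}(b)}$ is then at least half of this. Its square has mean at most $Vn^{1-\kappa}$. Markov's inequality and $n\le2mN$ yield
\begin{equation}
\Pr(\mathcal E_0)\le\zeta_0\triangleq\frac{8mV}{(g-2)^2}.
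\end{equation}

Let $D_\ell^*$ be defined like $D_\ell$, with the true target $b$ in place of $\hat b$. Outside $\mathcal E_0$, we have $D_\ell=D_\ell^*$ for all $\ell$. Suppose that $a$ and $b$ agree before layer $\ell$. Then $\vc c_\ell(a)=\vc c_\ell(b)$, so $D_\ell^*$ is the inner product of two independent vectors with means $\bxi_\ell(a)$ and $\tilde\bxi_\ell(b)$. Hence $\E D^*_\ell=\langle\bxi_\ell(a),\tilde\bxi_\ell(b)\rangle$, and
\begin{align}
\operatorname{var}D_\ell^*&\le V\norm{\tilde\bxi_\ell(b)}^2+Vn^{-\kappa}\norm{\bxi_\ell(a)}^2+V^2Nn^{-\kappa}\nonumber\\
&\le(8V+V^2)\,Nn^{-2\sigma_\ell},
\end{align}
by \eqref{Eq.Noise}, \eqref{Eq.Ranges} and $2\sigma_\ell\le\kappa$. Chebyshev's inequality and \eqref{Eq.B} now give
\begin{equation}
\label{Eq.Cheb}
\Pr\Big(|D_\ell^*-\E D_\ell^*|\ge\frac{g^2B_\ell}{16}\Big)
\le\frac{256\,(8V+V^2)\,n}{g^4N}\le\zeta_1\triangleq\frac{512\,m\,(8V+V^2)}{g^4}.
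\end{equation}

If $a=b$, then by Lemma~\ref{Lem.Gap} every $\E D_\ell^*$ lies at least $g^2B_\ell/16$ above its threshold in \eqref{Eq.Rule}. If $a\ne b$, then at the first layer where they differ, $\E D_\ell^*$ lies at least $g^2B_\ell/16$ below its threshold. Therefore
\begin{equation}
P_{e,1}(a)\le\zeta_0+K\zeta_1,\qquad P_{e,2}(a,b)\le\zeta_0+\zeta_1 .
\end{equation}
The numbers $m$, $K$ and $V$ do not depend on $g$. A sufficiently large constant $g$ thus brings the two bounds below $\lambda_1$ and $\lambda_2$. By \eqref{Eq.Rm} and \eqref{Eq.Size},
\[
\log L_n^*\ge\big(\C(\kappa,\gamma)-H\omega_m\big)\,n\log n-\mathcal O(n)
\]
for every fixed $m$. Since $\omega_m\to0$, this proves the lower bound in \eqref{Eq.Capacity}. If $\gamma\ge\frac{1+\kappa}4$, then $H=0$, and we obtain the lower bound in \eqref{Eq.Sharp}.

Finally, let $\kappa\ge1$. The exposure entered the analysis only through \eqref{Eq.Noise}, which remains true when $\tau$ is increased. We may therefore use the code built for any $\kappa'\in(0,1)$ and $\gamma=\infty$. Its rate $\frac{1+\kappa'}4$ tends to $\frac12$ as $\kappa'\to1$.

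\subsection{Converse Proof}
\label{Sec.Conv}
Consider any code as in Definition~\ref{Def.Code}, and put $\eta=1-\lambda_1-\lambda_2>0$. Let $M$ be uniform on $\idx L$. Given $M$, let $\vc Y\sim W_1^n(\cdot|\vc u_M)$ and $\vc Z\sim W_\tau^n(\cdot|\vc w_M)$ be independent. For a discrete random variable $S$, write
\[
\Pg(M|S)=\sum_s\max_i\Pr(M=i,\,S=s).
\]
The first lemma says that side information which makes $\vc Y$ and $\vc Z$ nearly independent must reveal the message with substantial probability.

\begin{lemma}
\label{Lem.Decouple}
If $S$, $\vc Y$ and $\vc Z$ are conditionally independent given $M$, then
\begin{equation}
\label{Eq.Decouple}
\eta\le\sqrt{\tfrac12 I(\vc Y;\vc Z|S)}+\Pg(M|S).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Given $S$, draw $M'$ from the posterior $P_{M|S}$, independently of $(M,\vc Y,\vc Z)$. Then draw $\vc Z'\sim W_\tau^n(\cdot|\vc w_{M'})$ with fresh randomness. The triple $(S,\vc Y,\vc Z')$ has the law $P_SP_{\vc Y|S}P_{\vc Z|S}$. By Pinsker's inequality,
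\[
\E\phi(\vc Y,\vc Z)-\E\phi(\vc Y,\vc Z')\le\sqrt{\tfrac12I(\vc Y;\vc Z|S)}.
\]
The first expectation is at least $1-\lambda_1$. Given $M=i$ and $M'=j\ne i$, the mean of $\phi(\vc Y,\vc Z')$ is $P_{e,2}(i,j)$. So the second expectation is at most $\lambda_2+\Pr(M=M')$. Finally,
\[
\Pr(M=M')=\E\sum_iP_{M|S}(i|S)^2\le\Pg(M|S),
\]
and \eqref{Eq.Decouple} follows.
\end{IEEEproof}

Our side information will consist of further exposures. For $T\ge1$, let $\vc S_0\sim W_T^n(\cdot|\vc u_M)$ and $\vc S_1\sim W_T^n(\cdot|\vc w_M)$, where $\vc S_0$, $\vc S_1$ and $\vc Y$ are conditionally independent given $M$.

\begin{lemma}
\label{Lem.Predict}
$I(M;\vc Y|\vc S_0)\le n/T$.
\end{lemma}

\begin{lemma}
\label{Lem.Guess}
For every $\delta\in(0,1)$ there is a constant $c=c(\delta,\rho,\lambda,\Pmax)$ such that, for all $T\ge1$,
\[
\Pg(M|\vc S_0)\le\delta+\frac{(c\sqrt T)^n}{L},\qquad
\Pg(M|\vc S_0,\vc S_1)\le\delta+\frac{\big(c(\sqrt T+Tn^{-\gamma})\big)^n}{L}.
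\]
\end{lemma}
These two lemmas are proved in Appendices~\ref{App.Predict} and~\ref{App.Guess}.

First take $T=2n/\eta^2$ and $S=\vc S_0$. By data processing and Lemma~\ref{Lem.Predict},
\[
I(\vc Y;\vc Z|\vc S_0)\le I(\vc Y;M|\vc S_0)\le\eta^2/2 .
\]
Lemma~\ref{Lem.Decouple} gives $\Pg(M|\vc S_0)\ge\eta/2$. Lemma~\ref{Lem.Guess} with $\delta=\eta/4$ then gives $L\le\frac4\eta(c\sqrt T)^n$, that is,
\begin{equation}
\label{Eq.Half}
\log L\le\tfrac12\,n\log n+\mathcal O(n).
\end{equation}
This is the bound known for ordinary DI \cite{Dim}, and it settles the case $\kappa\ge1$.

Now let $-1<\kappa<1$, and put
\[
J=\Big\lceil\frac1\eta\sqrt{\frac{2n}{\tau}}\,\Big\rceil,\qquad T=J\tau .
\]
Then $T\ge1$, $T=\mathcal O(n^{(1+\kappa)/2})$ and $TJ\ge2n/\eta^2$. Given $M$, let $\vc Z_1,\dots,\vc Z_J\sim W^n_\tau(\cdot|\vc w_M)$ be independent of each other and of $(\vc S_0,\vc Y)$. The chain rule, data processing and Lemma~\ref{Lem.Predict} give
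\begin{equation}
\sum_{j=1}^JI(\vc Y;\vc Z_j\,|\,\vc S_0,\vc Z_1,\dots,\vc Z_{j-1})
=I(\vc Y;\vc Z_1,\dots,\vc Z_J|\vc S_0)\le I(\vc Y;M|\vc S_0)\le\frac nT .
\end{equation}
Hence some term $j$ of the sum is at most $n/(TJ)\le\eta^2/2$. Apply Lemma~\ref{Lem.Decouple} with $\vc Z=\vc Z_j$ and $S=(\vc S_0,\vc Z_1,\dots,\vc Z_{j-1})$. More side information cannot lower the guessing probability, so
\[
\frac\eta2\le\Pg(M|S)\le\Pg(M|\vc S_0,\vc Z_1,\dots,\vc Z_J)=\Pg(M|\vc S_0,\vc S_1),
\]
where $\vc S_1=\vc Z_1+\dots+\vc Z_J$ has the conditional law $W_T^n(\cdot|\vc w_M)$. The equality holds because, given $\vc S_1$, the split of each count among the $J$ exposures is uniform multinomial and independent of $(M,\vc S_0)$. Lemma~\ref{Lem.Guess} with $\delta=\eta/4$ now yields
\begin{equation}
\label{Eq.Quarter}
\log L\le n\log\big(\sqrt T+Tn^{-\gamma}\big)+\mathcal O(n)
\le\max\Big\{\frac{1+\kappa}4,\ \frac{1+\kappa}2-\gamma\Big\}\,n\log n+\mathcal O(n).
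\end{equation}
Together, \eqref{Eq.Half} and \eqref{Eq.Quarter} give $\log L_n^*\le\C(\kappa,\gamma)\,n\log n+\mathcal O(n)$ in all cases. This proves Theorem~\ref{Th.Main}.

\section{An Example and an Application}
\label{Sec.Examples}

\subsection{A Code with Two Blocks}
Let $\kappa=\gamma=0$ and $m=2$, so that only Stage 3 is present. A label has four layers $\vc a_{11},\vc a_{12},\vc a_{21},\vc a_{22}$, of widths $\frac14,\frac18,\frac18,\frac18$, and
\begin{align*}
\vc u&=\tfrac A2\big(\vc a_{11}+n^{-1/4}\vc a_{12},\ \ \vc a_{21}+n^{-1/8}\vc a_{22}\big),\\
\vc w&=\tfrac A2\big(\vc a_{11}+n^{-1/4}\vc a_{21},\ \ \vc a_{12}+n^{-1/8}\vc a_{22}\big).
\end{align*}
The codeword reads the array of layers by rows, and the reference word reads it by columns. The receiver correlates each half of one observation with each half of the other. The rate is $\frac5{16}$, which by Theorem~\ref{Th.Main} exceeds what any code with $\vc w_i=\vc u_i$ can achieve with one exposure. For general $m$, the rate is $R_m=\frac12(1-\omega_m)$:
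\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|cccccc}
$m$ & $1$ & $2$ & $3$ & $4$ & $10$ & $100$\\ \hline
$R_m$ & $1/4$ & $5/16$ & $11/32$ & $93/256$ & $\approx0.412$ & $\approx0.472$
\end{tabular}
\end{center}
These rates are asymptotic. We have not optimized the $\mathcal O(n)$ term in \eqref{Eq.Size}, which grows with $m$.

\subsection{Odd-One-Out Tests}
The olfactory experiment \cite{Bushdid}, which is among the motivations of \cite{Source}, asked its subjects to pick the odd one out of three samples. In the Poisson model, this task has the same limit as learning by example.

\begin{corollary}
\label{Cor.Odd}
Fix $\rho,\lambda,\Pmax,\Pave>0$ and $\eta\in(0,\frac23)$. Consider words $\vc u_1,\dots,\vc u_L$ satisfying \eqref{Eq.Power} and one decision rule. The rule receives three independent outputs of $W_1^n$ in uniformly random order, two from $\vc u_i$ and one from $\vc u_j$. For every pair $i\ne j$, it must find the output of $\vc u_j$ with probability at least $\frac13+\eta$. The largest possible $L$ satisfies $\log L=\frac14n\log n+\mathcal O(n)$.
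\end{corollary}
\begin{IEEEproof}
For the lower bound, take the code of \eqref{Eq.Sharp} with $\kappa=0$, $\gamma=\infty$ and $\lambda_1=\lambda_2=\frac13(\frac23-\eta)$, and test all three pairs of samples. With probability at least $1-\lambda_1-2\lambda_2=\frac13+\eta$, exactly the matching pair is accepted.

For the upper bound, put $\tau=1$ and $\vc w_i=\vc u_i$, and use the variables from the proof of Lemma~\ref{Lem.Decouple}. On a random ordering of $(\vc Y,\vc Z,\vc Z')$, the rule finds $\vc Z'$ with probability at least $\frac13+\eta-\Pr(M=M')$. The law of $(S,\vc Y,\vc Z,\vc Z')$ is $P_SP_{\vc Y\vc Z|S}P_{\vc Z|S}$, and its relative entropy with respect to $P_SP_{\vc Y|S}^{\otimes3}$ is $I(\vc Y;\vc Z|S)$. Under the latter law the samples are exchangeable, so the rule succeeds with probability $\frac13$. Pinsker's inequality therefore gives \eqref{Eq.Decouple} again. The proof of \eqref{Eq.Quarter} used the decision rule only through \eqref{Eq.Decouple}, so it applies with $\kappa=0$ and $\gamma=\infty$.
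\end{IEEEproof}

\section{Summary and Future Directions}
\label{Sec.Summary}
We determined the DI capacity of the DTPC, with positive dark current and fixed power constraints, for a receiver that learns its target through the channel. One exposure to the target itself supports the rate $\frac14$ and no more. One exposure to a mixture that carries the same layers in transposed order supports every rate below $\frac12$. The following questions remain open.
\begin{itemize}
\item For designed references, we have found only the leading term of $\log L_n^*$. We do not know whether the upper bound $\C(\kappa,\gamma)\,n\log n+\mathcal O(n)$ is attained up to $\mathcal O(n)$.
\item For $\kappa=\gamma=0$, our code with $m$ blocks uses $m^2$ inner products and falls short of the capacity by order $m^{-1/2}$. We do not know the best rate for a given number of inner products.
\item Lemma~\ref{Lem.Decouple} does not use the Poisson law, and the achievability proof uses only means, variances and independence. It would be of interest to find the capacity with a noisy reference for the general channels of \cite{Dim} and for cross-reactive receptors \cite{Affine}.
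\end{itemize}

\appendices
\section{Proof of Lemma~\ref{Lem.Exchange}}
\label{App.Exchange}
For integers $p,q\ge0$ with $p+q\ge1$, let $\theta_{p,q}$ be the probability of at least $p$ heads in $p+q-1$ tosses of a fair coin. Then $\theta_{p,0}=0$ and $\theta_{0,q}=1$. For $p,q\ge1$,
\begin{equation}
\label{Eq.Theta}
\theta_{p,q}=\tfrac12(\theta_{p-1,q}+\theta_{p,q-1}),\qquad
\theta_{p-1,q}-\theta_{p,q-1}=\binom{p+q-2}{p-1}2^{-(p+q-2)}.
\end{equation}
Write $h_{p,q}$ for the width of the Stage 3 layer $(p,q)$. We claim that, just after this layer is appended, the widths in codeword block $p$ add up to $\gamma_0+H\theta_{p,q}$, and those in reference block $q$ add up to $\gamma_0+H(1-\theta_{p,q})$.

We use induction along the lexicographic order. The preceding Stage 3 layer in codeword block $p$, if there is one, is $(p,q-1)$. In reference block $q$, it is $(p-1,q)$. By the induction hypothesis and the boundary values of $\theta$, layer $(p,q)$ has the depths
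\[
\alpha=\gamma_0+H\theta_{p,q-1},\qquad \beta=\gamma_0+H(1-\theta_{p-1,q}).
\]
Since $\frac{1+\kappa}2=2\gamma_0+H$, its width is
\begin{equation}
\label{Eq.Width}
h_{p,q}=\frac H2(\theta_{p-1,q}-\theta_{p,q-1})=H\binom{p+q-2}{p-1}2^{-(p+q-1)}>0 .
\end{equation}
Adding $h_{p,q}$ to $\alpha$ and to $\beta$ and using \eqref{Eq.Theta} proves the claim.

By \eqref{Eq.Width}, $h_{p,q}$ is symmetric in $p,q$ and does not depend on $m$. Let $\Sigma_m=\sum_{p,q\le m}h_{p,q}$, with $\Sigma_0=0$. We have $\sum_{q\le m}h_{m,q}=H\theta_{m,m}=H/2$ and $h_{m,m}=H\omega_{m-1}/2$. Therefore
\[
\Sigma_m-\Sigma_{m-1}=2\sum_{q\le m}h_{m,q}-h_{m,m}=H\big(1-\tfrac12\omega_{m-1}\big).
\]
Since $m\omega_m=(m-\frac12)\omega_{m-1}$, the sequence $mH(1-\omega_m)$ has the same increments. It also vanishes at $m=0$, so it equals $\Sigma_m$.

\section{Proof of Lemma~\ref{Lem.Predict}}
\label{App.Predict}
For any conditional law $Q(\cdot|\vc s)$ on $\mathbb N_0^n$,
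\[
I(M;\vc Y|\vc S_0)\le\E\,D\big(W_1^n(\cdot|\vc u_M)\,\big\|\,Q(\cdot|\vc S_0)\big),
\]
because the right side exceeds the left by $\E\,D(P_{\vc Y|\vc S_0}\|Q(\cdot|\vc S_0))\ge0$. Let $Q(\cdot|\vc s)$ be the product of the Poisson laws with means $(s_t+1)/T$.

Fix $M=i$ and a letter $t$, and put $v=\rho u_{i,t}+\lambda$ and $\hat v=(S_{0,t}+1)/T$. The relative entropy of the Poisson law with mean $v$ from that with mean $\hat v$ is $\hat v-v+v\ln(v/\hat v)$. The count $S_{0,t}$ is Poisson with mean $Tv$. Thus $\E\hat v-v=1/T$, and by Jensen's inequality,
\[
\E\ln\frac v{\hat v}\le\ln\E\frac{Tv}{S_{0,t}+1}=\ln\big(1-e^{-Tv}\big)\le0 .
\]
Each of the $n$ letters therefore contributes at most $1/T$.

\section{Proof of Lemma~\ref{Lem.Guess}}
\label{App.Guess}
We use two elementary bounds. First, the number of vectors in $\mathbb Z^n$ with $\ell_1$-norm at most $nr$ is at most
\begin{equation}
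\label{Eq.Count}
2^n\binom{\lfloor nr\rfloor+n}{n}\le\big(2e(1+r)\big)^n .
\end{equation}
Second, Fourier inversion and the inequality $1-\cos\vartheta\ge2\vartheta^2/\pi^2$ on $[-\pi,\pi]$ show that every atom of a Poisson law with mean $\nu$ has mass at most
\begin{equation}
\label{Eq.Atom}
\frac1{2\pi}\int_{-\pi}^{\pi}e^{-\nu(1-\cos\vartheta)}\,d\vartheta\le\sqrt{\frac{\pi}{8\nu}}\le\nu^{-1/2}.
\end{equation}

Let $\bar v=\rho\Pmax+\lambda$. Then $\E\norm{\vc S_0}_1\le nT\bar v$. Given $M=i$, the difference $S_{0,t}-S_{1,t}$ has mean $T\rho(u_{i,t}-w_{i,t})$ and variance at most $2T\bar v$. Hence, by \eqref{Eq.Deviation},
\[
\E\norm{\vc S_0-\vc S_1}_1\le n\big(\bar vTn^{-\gamma}+\sqrt{2T\bar v}\big).
\]
Put $r_0=\frac2\delta T\bar v$ and $r_1=\frac2\delta\big(\bar vTn^{-\gamma}+\sqrt{2T\bar v}\big)$, and let
\[
\mathcal G=\big\{(\vc s_0,\vc s_1)\in\mathbb N_0^n\times\mathbb N_0^n:\ \norm{\vc s_0}_1\le nr_0,\ \norm{\vc s_0-\vc s_1}_1\le nr_1\big\}.
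\]
By Markov's inequality, $(\vc S_0,\vc S_1)$ lies outside $\mathcal G$ with probability at most $\delta$. Given $M$, the $2n$ counts are independent with means at least $\lambda T$. So \eqref{Eq.Atom} gives
\[
\Pr(M=i,\ \vc S_0=\vc s_0,\ \vc S_1=\vc s_1)\le\frac{(\lambda T)^{-n}}{L}
\]
for all $i,\vc s_0,\vc s_1$. Using \eqref{Eq.Count} for $\vc s_0$ and for $\vc s_0-\vc s_1$, we obtain
\[
\Pg(M|\vc S_0,\vc S_1)\le\delta+\frac{|\mathcal G|}{L(\lambda T)^n}
\le\delta+\frac1L\Big(\frac{4e^2(1+r_0)(1+r_1)}{\lambda T}\Big)^n .
\]
For $T\ge1$, the fraction in parentheses is at most a constant times $\sqrt T+Tn^{-\gamma}$. This proves the second inequality. The same argument for $\vc S_0$ alone gives
\[
\Pg(M|\vc S_0)\le\delta+\frac1L\Big(\frac{2e(1+r_0)}{\sqrt{\lambda T}}\Big)^n,
\]
which proves the first.

\end{document}
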